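# On the Universality of Convolution on Subsets and Colorings in Permutation Equivariant Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kondor and Trivedi described message passing as convolution on the subsets of an $n$-element set. We ask whether such networks lose anything by never ordering the elements, and if so, how much order must be restored. A subset divides the elements into two blocks. Our main result is that a bounded number of blocks is enough: for every $k$ there is an $R$, independent of $n$, such that convolutional networks on partitions into $R$ blocks approximate every continuous equivariant map between functions on partitions into $k$ blocks. One can never take $R=k$. In particular, there are two non-isomorphic hypergraphs on eight vertices that no subset network distinguishes. The proof also shows that color refinement decides hypergraph isomorphism in time $2^{O(n)}$.

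## 1 Introduction

The linear layers of an equivariant network are generalized convolutions between homogeneous spaces (Kondor & Trivedi, 2018). Kondor and Trivedi's last example is a network whose neurons are indexed by subsets of $\{1,\dots,n\}$, that is, by the spaces $\mathbb S_n/(\mathbb S_\ell\times\mathbb S_{n-\ell})$. Its activations involve only the irreducible representations with at most two rows, and each filter has only $O(n)$ parameters. They observe that this network is richer than ordinary message passing, but do not determine its power.

The usual way to strengthen a permutation equivariant network is to index neurons by ordered tuples. No fixed tuple length suffices, even for graphs (Cai et al., 1992; Geerts, 2020), and the known universality theorems order a constant fraction of all the elements. The subset network suggests a different route: leave the elements unordered, and allow three, four, or $R$ blocks of arbitrary sizes. We show that this second hierarchy collapses.

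**Theorem 1 (informal).** *Networks on subsets are not universal for functions on subsets. There is an absolute constant $R$ such that networks on partitions into $R$ blocks are, for every $n$.*

We know of no earlier universality theorem for graphs or hypergraphs in which the number of blocks stays bounded. The difficulty is that a neuron can remember only a bounded number of bits per element, whereas an ordering takes about $\log n$. We prove that a bounded number of bits reduces the symmetry of any input to that of a tree, and that several trees can be aligned without ordering their leaves.

The closest argument is the hypergraph isomorphism algorithm of Luks (1999). We borrow its recursion on vertices, but must do without its computations with cosets. Section 6 compares our results with earlier work, and the group theoretic part of the proof is in the Appendix.

## 2 Notation

We write $[a]=\{1,\dots,a\}$. An *$R$-coloring* of a set $V$ is a map $Z\colon V\to[R]$, and any palette of at most $R$ colors is identified with a subset of $[R]$. A subset is a 2-coloring, with color 1 inside and color 2 outside. A tuple of colorings is a coloring with the product palette. The *shape* of $Z$ is the list of the sizes of its color classes, or *blocks*. For a permutation group $\Gamma$, the subgroup preserving $Z$ is $\Gamma_Z$, and the group induced on an invariant set $U$ is $\Gamma^U$.

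## 3 Convolution on colorings

The colorings of $[n]$ of shape $\lambda$ form the homogeneous space $\mathcal X_\lambda=\mathbb S_n/(\mathbb S_{\lambda_1}\times\dots\times\mathbb S_{\lambda_R})$, and $[R]^n$ is the union of these spaces. The double cosets are indexed by the *overlap matrices*
$$M(Z,\tilde Z)_{a,b}=|Z^{-1}(a)\cap \tilde Z^{-1}(b)|,$$
so generalized convolution takes the form
$$(f*\chi)(Z)=\sum_{\tilde Z\in[R]^n}\chi\big(M(Z,\tilde Z)\big)\,f(\tilde Z).$$
When there are several channels, $\chi$ is matrix valued. We fix a continuous, non-polynomial nonlinearity $\sigma\colon\mathbb R\to\mathbb R$.

> **Definition 1.** An **$R$-block network** has activations $f_\ell\colon[R]^n\to\mathbb R^{c_\ell}$ given by $f_\ell=\sigma(f_{\ell-1}*\chi_\ell+b_\ell)$, where the bias $b_\ell$ depends only on the shape. The last layer omits $\sigma$. For $k\le R$, an input $H\colon[k]^n\to\mathbb R^c$ is extended by zero, and the output is read on $[k]^n$. We say that $R$-block networks are **universal for $k$ blocks** if they approximate every continuous $\mathbb S_n$-equivariant map from such inputs to such outputs, uniformly on compact sets.

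Depth and channels are unrestricted. Subset networks are the case $R=2$, and an input with $k=2$ is a weighted hypergraph.

### 3.1 Relationship to Fourier analysis

By Young's rule, functions on $[R]^n$ involve exactly the irreducible representations indexed by partitions with at most $R$ rows. Thus $R$ is a bandlimit, and our question is how far the hidden layers must exceed the bandlimit of the input.

Using a union of homogeneous spaces in each layer is only a convenience. All partitions with at most $R$ rows occur on $\mathcal X_\nu$, where $\nu$ is the most balanced shape, so all activations can be stored there linearly in enough channels. To apply $\sigma$ on $\mathcal X_\lambda$, lift to a shape with at most $2R$ blocks that refines both $\lambda$ and $\nu$, and pass the stored channels through an approximate identity. Hence our upper bound also holds, with $2R$ blocks, for networks with a single homogeneous space per layer.

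### 3.2 Indistinguishability

Let $\mathcal N$ be the set of functions $f(H,Z)$ that are limits, uniformly on compact sets, of scalar outputs of $R$-block networks, read on all of $[R]^n$. It contains the input channels and the indicators of shapes, and is closed under convolution. By running networks in parallel and using the approximation theorem of Leshno et al. (1993), it also contains every continuous function of finitely many of its members.

Write $(H,Z)\equiv(H',Z')$ if $f(H,Z)=f(H',Z')$ for all $f\in\mathcal N$.

**Lemma 1.** *Suppose $(H,Z)\equiv(H',Z')$. Then:*

1. *$Z$ and $Z'$ have the same shape, and $H(Z)=H'(Z')$.*
2. *$(H,\varphi\circ Z)\equiv(H',\varphi\circ Z')$ for every $\varphi\colon[R]\to[R]$.*
3. *If $Z$ has a palette of $p$ colors and $pq\le R$, there is a bijection $Y\mapsto Y'$ of $[q]^n$ such that $(H,(Z,Y))\equiv(H',(Z',Y'))$.*

**Proof.** Part 1 is immediate. The finitely many pairs $(H,\tilde Z)$ and $(H',\tilde Z)$ fall into $\equiv$-classes, and on these pairs the indicator of each class agrees with a member of $\mathcal N$. Convolve it with the indicator of a matrix $M$. It follows that each class has as many members $(H,\tilde Z)$ with $M(Z,\tilde Z)=M$ as members $(H',\tilde Z)$ with $M(Z',\tilde Z)=M$. The overlap matrix determines whether $\tilde Z=\varphi\circ Z$, and whether $\tilde Z$ has the form $(Z,Y)$. This gives parts 2 and 3. ∎

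## 4 Colorings and trees

A **tree** on $V$ is a family of nonempty subsets, its *nodes*, such that any two nodes are nested or disjoint, and $V$ and all singletons are nodes. The singletons are the leaves. They carry labels, of which there may be any number. The group $\operatorname{Aut}(T)$ consists of the permutations of $V$ that preserve the family and the labels.

A bounded number of colors cannot destroy all the symmetry of an input, as constant inputs show. Our main technical result says that it can make the remaining symmetry very simple.

**Proposition 1.** *Let $k\ge2$ and $r_0=8\cdot145^2k$. For every function $H$ on $[k]^V$, with $V$ finite and nonempty, there are an $r_0$-coloring $Y$ and a tree $T$ on $V$ such that $\operatorname{Aut}(H,Y)=\operatorname{Aut}(T)$.*

The proof is in Appendix B. We also need two elementary lemmas.

**Lemma 2.** *Given a set of marked nodes in a tree $T$, there is a 6-coloring $Z$ of the leaves such that $\operatorname{Aut}(T)_Z$ preserves the marks.*

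**Proof.** For each $d\ge2$, fix an injection from $\{0,1\}\times[3]$ into the multisets of size $d$ over $[3]$. Assign symbols in $[3]$ to the nodes from the root down, so that the multiset of symbols of the children of $u$ encodes the mark and the symbol of $u$. Color each leaf by its mark and symbol. All marks can then be decoded from the leaves up. ∎

The *bijective three-pebble game* is played on two structures with three pairs of pebbles. In each round Spoiler lifts a pair, Duplicator names a bijection between the structures, and Spoiler places the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism. In that case the structures satisfy the same sentences of three-variable logic with counting quantifiers (Hella, 1996).

**Lemma 3.** *Let $\mathcal G$ be a finite directed graph with vertex labels, a root, and marked edges. Suppose that, ignoring directions, the marked edges form a spanning tree, and every edge joins a vertex to one of its ancestors in that tree. If Duplicator wins the game on $\mathcal G$ and $\mathcal G'$, then $\mathcal G\cong\mathcal G'$.*

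**Proof.** For each $i$, three variables suffice to express that $x$ is at distance $i$ from the root along marked edges, and that $y$ is the $i$th ancestor of $x$. Hence $\mathcal G'$ also satisfies the hypothesis. Add to the label of each vertex the list, over all $i$, of its edges to and from its $i$th ancestor. These labels are definable with three variables, and the labeled rooted tree determines the graph. Its isomorphism type is defined by recursively counting the children of each type. ∎

The use of such depth-first trees as auxiliary data is familiar from monadic second-order logic (Courcelle, 1995).

## 5 Main result: the connection between blocks and universality

> **Theorem 1.** Let $k\ge2$.
>
> (a) For $n\ge4k$, $k$-block networks are not universal for $k$ blocks. They even fail to separate two non-isomorphic $\{0,1\}$-valued inputs.
>
> (b) There is an $R=R(k)$ such that, for every $n$, $R$-block networks are universal for $k$ blocks.

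We begin with the lower bound, which is shorter.

**Proof of Theorem 1(a).** Choose two disjoint *sites* in $[n]$, each consisting of two *halves* identified with $[k]$. The group $\Gamma=(\mathbb S_k\wr\mathbb S_2)^2$ acts on them. Site $i$ gives two characters of $\Gamma$: $a_i$ is $-1$ when its halves are exchanged, and $b_i$ is the product of the signs of its two $\mathbb S_k$ components.

Call a $k$-coloring *rainbow* on a site if each half receives all $k$ colors. If it is rainbow on site $i$, it is fixed by the exchange of halves that matches equal colors, and this element has $(a_i,b_i)=(-1,1)$. Otherwise it is fixed by a transposition within a half, which has $(a_i,b_i)=(1,-1)$.

Define the *context* of a coloring to be the character $x_1x_2$, where $x_i=b_i$ if the coloring is rainbow on site $i$, and $x_i=a_i$ otherwise. There are four contexts. By the previous paragraph, a function that transforms by one of these four characters vanishes outside the corresponding context.

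Let $\mathcal A$ consist of the sums $f=f_0+\sum_\xi f_\xi$, where $f_0$ is $\Gamma$-invariant and $f_\xi$ transforms by the context $\xi$. Equivalently, on each context $\xi$ the function $f$ is invariant under $\ker\xi$. So $\mathcal A$ is closed under convolutions, biases and pointwise nonlinearities.

Let $J\colon\mathcal A\to\mathcal A$ change the sign of $f_{b_1b_2}$. It commutes with convolutions and fixes biases. On the context $b_1b_2$ it acts as a fixed transposition in $\Gamma$, and elsewhere as the identity, so it also commutes with pointwise nonlinearities. Therefore replacing an input $H\in\mathcal A$ by $JH$ replaces every activation $f$ by $Jf$. In particular, the output at a constant coloring does not change.

It remains to find $H$ with $JH\not\cong H$. Let $\alpha_i(Z)=\pm1$ if $Z$ restricts on site $i$ to a one-element subset, with the sign recording the half. Let $\beta_i(Z)$ be the product of the signs of the two bijections $[k]\to[k]$ if $Z$ is rainbow on site $i$. Both are zero otherwise, and also whenever a point outside the sites has a color other than 2. They transform by $a_i$ and $b_i$. Put
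$$C_\pm=\alpha_1\alpha_2+\alpha_1\beta_2+\beta_1\alpha_2\pm\beta_1\beta_2,\qquad H_\pm=\tfrac12\big(C_\pm^2+C_\pm\big)+\mathbf 1_{\mathcal B},\tag{1}$$
where $\mathcal B$ consists of the singletons of site 1 and the pairs that lie within a half. The four terms of $C_\pm$ and $\mathbf 1_{\mathcal B}$ have disjoint supports. Hence $H_\pm\in\mathcal A$ are $\{0,1\}$-valued, and $H_-=JH_+$.

Inspecting singletons and pairs shows that an isomorphism from $H_+$ to $H_-$ must act on the sites as an element of $\Gamma$. Such an element multiplies the four terms of $C_+$ by signs whose product is $1$, so it cannot produce $C_-$. The distance to the orbit of $H_+$ is therefore a continuous invariant that $k$-block networks cannot approximate. ∎

For the upper bound, set
$$r=48r_0,\qquad R=16(k+r)(6r_0)^k.$$
A *state* $(U,W,X)$ consists of a set $U\subseteq[n]$, a $k$-coloring $W$ of its complement, and an $r$-coloring $X$ of $U$. We regard it as a single coloring with $k+r$ colors. Let $H_W$ be the function on $[k]^U$ obtained from $H$ by fixing the colors outside $U$ to be $W$.

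**Proposition 2.** *If $(H,(U,W,X))\equiv(H',(U',W',X'))$, then some bijection $U\to U'$ carries $(H_W,X)$ to $(H'_{W'},X')$.*

**Proof.** We use induction on $|U|$. The case $U=\emptyset$ is part 1 of Lemma 1.

Pick $v\in U$ and append its indicator to the state. By Lemma 1, there is a matching point $v'\in U'$ with $X'(v')=X(v)$. Put $U_0=U\setminus\{v\}$, and for $j\in[k]$ let $H_j$ be the function on $[k]^{U_0}$ obtained from $H_W$ by giving $v$ the color $j$. Define $U_0'$ and $H_j'$ likewise. We need a single bijection $U_0\to U_0'$ that carries $X$ to $X'$ and every $H_j$ to $H_j'$. If $U_0$ is empty, this follows from Lemma 1.

*Step 1: replacing the functions by trees.* By Proposition 1, choose $Y_j$ and $T_j$ with $\operatorname{Aut}(H_j,Y_j)=\operatorname{Aut}(T_j)$. Glue $T_1,\dots,T_k$ along their common leaves to get a connected graph $\mathcal G$, with edges directed from child to parent. Label each inner node by the index of its tree, and each leaf by its $X$-color and its $k$ labels.

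Root $\mathcal G$ at the root of $T_1$ and mark a depth-first spanning tree, ignoring directions. Then $\mathcal G$ satisfies the hypothesis of Lemma 3. The edges of $T_j$ correspond to its non-root nodes, so Lemma 2 encodes its marks in a 6-coloring $Z_j$.

Append all the $Y_j$ and $Z_j$, extended by a constant outside $U_0$, and call the resulting coloring $Z_*$. Lemma 1 gives matching colorings $Y_j',Z_j'$ with $(H,Z_*)\equiv(H',Z_*')$.

We may recolor $Z_*$ to the smaller state that has $(Y_j,Z_j)$ on $U_0$, color $j$ at $v$, and $W$ elsewhere. By induction, some bijection carries $(H_j,Y_j,Z_j)$ to $(H_j',Y_j',Z_j')$. Let $T_j'$ be the image of the marked tree $T_j$. This does not depend on the bijection, since $\operatorname{Aut}(H_j,Y_j,Z_j)$ preserves $T_j$ and its marks. Moreover, $\operatorname{Aut}(T_j)$ preserves $H_j$, so
$$\text{every isomorphism }T_j\to T_j'\text{ carries }H_j\text{ to }H_j'.\tag{2}$$
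Build $\mathcal G'$ from the $T_j'$ and $X'$ in the same way.

*Step 2: aligning the trees.* Each vertex of $\mathcal G$ has a kind (leaf, or inner node of $T_j$) and an underlying subset of $U_0$. Duplicator maintains the condition that paired pebbles have the same kind, and that their underlying sets satisfy
$$(H,(Z_*,S_1,S_2,S_3))\equiv(H',(Z_*',S_1',S_2',S_3')).\tag{3}$$
Unused pebbles are omitted. These colorings have at most $R$ colors.

Suppose (3) holds for some subsets $S_i\subseteq U_0$. The coloring $(Y_j,Z_j,S_1,S_2,S_3)$ of $U_0$ has only $48r_0=r$ colors. By recoloring and induction, for each $j$ there is an isomorphism of marked trees $T_j\to T_j'$ that sends every $S_i$ to $S_i'$. In particular, $S_i$ is a node of $T_j$ exactly when $S_i'$ is a node of $T_j'$. Among the pebbled vertices, equalities, edges, marks, roots and leaf labels all agree. The $X$-colors agree because the shapes in (3) do. Thus the pebbles define a partial isomorphism.

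When Spoiler lifts a pair, part 2 of Lemma 1 removes it from (3). Part 3 then gives a bijection on subsets that restores (3) wherever the pair is placed. By the previous paragraph, it restricts to a bijection on the vertices of each kind. Duplicator plays the union of these restrictions and wins.

By Lemma 3, $\mathcal G\cong\mathcal G'$. On the leaves, this isomorphism carries $X$ to $X'$ and every $T_j$ to $T_j'$. By (2), it is the required bijection. ∎

The auxiliary colors are discarded before the induction hypothesis is used. This is why $R$ does not grow with $n$.

**Proof of Theorem 1(b).** Let $Z,Z'\in[k]^n$ and $(H,Z)\equiv(H',Z')$. After renaming colors, Proposition 2 with $U=[n]$ shows that the two pairs lie in the same $\mathbb S_n$-orbit. If $\Phi$ is continuous and equivariant, each channel of $(H,Z)\mapsto\Phi(H)(Z)$ is constant on orbits, and therefore on $\equiv$-classes. Since $\mathcal N$ is an algebra containing the constants, the Stone–Weierstrass theorem approximates that channel on any compact set. ∎

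## 6 Examples and consequences

### 6.1 Subset networks

For $k=2$, formula (1) gives two hypergraphs on eight vertices with edges of size at most four. No subset network distinguishes them, whatever its depth, channels, subset sizes or nonlinearity. A subset can detect $a_i$ or $b_i$ at each site, but never both. The sign pattern that exploits this is the box of Popescu & Rohrlich (1994). A related precedent is the study of partitions of the Boolean lattice by Buchwalder (2009), which, as we recall it, includes an equitable partition that is not the orbit partition of a group.

A pair of simple graphs with the same property would disprove the reconstruction conjecture. The counting argument of Lemma 1, applied to the deletion of one element, matches the vertex-deleted subsets of two equivalent subsets. If the conjecture holds, induction shows that they induce isomorphic graphs. This observation is essentially due to Cotta et al. (2021).

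### 6.2 Tensor networks

A tensor of order $d$ is a multichannel function on $(d+1)$-colorings, so Theorem 1(b) covers weighted graphs, directed graphs, and relational data of any fixed arity. Maron et al. (2019) proved universality using high-order tensors, and Ravanbakhsh (2020) showed that order $n$ suffices for $\mathbb S_n$. For graphs, Schneider & Schweitzer (2024) bound the Weisfeiler–Leman dimension by $0.15n+o(n)$. Pacini et al. (2025) give general results connecting separation with approximation.

A tensor layer of order $\Theta(n)$ involves representations with $\Theta(n)$ rows. It has $n^{\Theta(n)}$ neurons per channel and $n^{\Theta(n)}$ parameters per filter. For fixed $k$, Theorem 1 replaces these by $R$ rows, $R^n$ neurons, and at most $(n+1)^{R^2}$ parameters. It gives no bound on the number of channels.

### 6.3 Hypergraph isomorphism

Color the elements of $[R]^n$ by their shapes and input values, and run color refinement with the overlap matrices as edge labels. The stable coloring has the three properties in Lemma 1, and Proposition 2 uses nothing else about $\equiv$.

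**Corollary 1.** *With $R=R(2)$, color refinement on $[R]^n$ distinguishes any two non-isomorphic hypergraphs on $n$ vertices, of any rank. It runs in time $2^{O(n)}$.*

Luks (1999) obtained this running time by computing with permutation groups. Here groups occur only in the analysis.

## 7 Conclusions

The hidden layers of a universal permutation equivariant network must in general use more blocks than its input, but the number they need does not depend on $n$. Our constant is very large, and we have not determined the least one. For functions on subsets, our lower bound is three. Whether two blocks suffice to separate simple graphs remains open, as a weak form of the reconstruction conjecture.

# Appendix

## A Background from group theory and combinatorics

**Primitive groups.** A primitive group of degree greater than 32 that does not contain the alternating group has a subset with trivial setwise stabilizer (Cameron et al., 1984; Seress, 1997). This is our only use of the classification of finite simple groups. Duyan et al. (2018) estimate the number of colors needed to remove all the symmetry of a transitive group. Our task is to use a bounded number and describe what remains.

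**Rounding.** A real matrix can be rounded to an integer matrix so that every entry, row sum and column sum changes by less than 1 (Baranyai, 1975).

**Subnormal subgroups.** The following fact goes back to Wielandt (1939).

**Lemma 4.** *Let $G/M$ be nonabelian simple, with $G$ finite. If $A$ and $B$ are subnormal in $G$ and neither lies in $M$, then $A\cap B\not\le M$.*

**Proof.** Use induction on $|G|$. We may assume that $A$ and $B$ lie in proper normal subgroups $A_1$ and $B_1$. Both map onto $G/M$, and hence so does $C=A_1\cap B_1\supseteq[A_1,B_1]$. Induction in $A_1$ gives $A\cap C\not\le M$. Induction in $B_1$ then gives $A\cap C\cap B\not\le M$. ∎

We will also use this observation. Suppose a subnormal subgroup $P$ is minimal subject to acting nontrivially on a set $I$, on which the ambient group induces an alternating or symmetric group of degree $m\ge5$. Then $P^I=\operatorname{Alt}(I)$, and every proper normal subgroup of $P$ is trivial on $I$. Every nontrivial quotient of $P$ has order at least $m!/2$, so
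$$P\text{ acts trivially on every }P\text{-set with fewer than }m\text{ points.}\tag{4}$$

## B Proof of Proposition 1

We first reduce an arbitrary permutation group to the group of a tree, up to parity conditions. We then remove those conditions.

### B.1 Dense subgroups

Call a subnormal subgroup $Q$ of a permutation group $\Gamma$ **dense** if:

- its support is divided into $m$ *fibers* of size $b$, with $m>100b$;
- it permutes the fibers as $\operatorname{Alt}(m)$;
- the kernel $Q_0$ of this action contains every proper normal subgroup of $Q$.

A dense subgroup is perfect. Let $E(\Gamma)$ be the subgroup generated by the dense subgroups. It is perfect and normal in $\Gamma$, and $E(N)\le E(\Gamma)$ whenever $N$ is subnormal.

**Lemma 5.** *If $N\trianglelefteq\Gamma$ has the same orbits as $\Gamma$, then $E(\Gamma)\le N$.*

**Proof.** Suppose that $Q$ is dense and $Q\not\le N$. Then $Q\cap N\le Q_0$, so $QN/Q_0N\cong\operatorname{Alt}(m)$. For $g\in N$, Lemma 4 shows that the subnormal subgroup $Q\cap gQg^{-1}$ is not contained in $Q_0$. It therefore equals $Q$. Thus $N$ normalizes $Q$, and $[N,Q]\le Q_0$.

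Take $x$ in the support of $Q$, an element $q\in Q$ that moves its fiber, and $g\in N$ with $gx=qx$. The stabilizers $Q_x$ and $Q_{qx}=gQ_xg^{-1}$ have the same image in $\operatorname{Alt}(m)$, so this image fixes two fibers. The $Q$-orbit of $x$ then has at least $m(m-1)>mb$ points, a contradiction. ∎

### B.2 Reduction to nested pairs

Define **nested pairs** $(D,F)$ of permutation groups recursively:

- The pair of trivial groups on a point is nested.
- A direct product of nested pairs, acting on the disjoint union, is nested.
- If $(D,F)$ is nested on $B$ and $m\ge2$, then $(D\wr\operatorname{Alt}(m),\,F\wr\operatorname{Sym}(m))$ is nested on $B\times[m]$.

By induction, $D\le F$ has index a power of 2, and $F$ is the automorphism group of a tree.

Our colors will be vectors in $\mathbb Z^2$. Storing information in *sums* of colors lets all levels of the recursion share one palette. Call $\tau\in\mathbb Z^2$ an **admissible sum** for a set $C$ if
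$$\|\tau\|_\infty\le72\sqrt{|C|}.$$

An admissible sum can be split into admissible sums over any partition of $C$. In each coordinate, give a largest part its proportional share rounded toward zero. Round the other shares with errors less than 2 so that the total is correct. Each of these other parts has size $t\le|C|/2$, and $72\sqrt{t/2}+2\le72\sqrt t$.

**Lemma 6.** *Let $\Gamma\le\operatorname{Sym}(V)$, and prescribe an admissible sum $\tau_O$ for every orbit $O$. There are a coloring $Y\colon V\to\{-72,\dots,72\}^2$ with these orbit sums and a nested pair $(D,F)$ such that*
$$D\le\Gamma_Y\le F,\qquad D\le E(\Gamma).$$

**Proof.** Use induction on $|V|$, and then on $|\Gamma|$. If $\Gamma$ is trivial, the prescribed sums give the coloring.

A *quotient* will mean an equivariant map from a nonempty invariant set $\Sigma\subseteq V$ to a transitive $\Gamma$-set $I$ with $|I|\ge2$. Let $B_i$, for $i\in I$, be its fibers, and let $b$ be their size. Call the quotient *breakable* if $I$ has a coloring with at most $100b$ colors whose stabilizer in $\Gamma^I$ is trivial. This is always the case when $|I|\le100b$.

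**Case I: some quotient is breakable.**

Represent the coloring of $I$ by vectors $\kappa_i\in\{0,\dots,\lfloor10\sqrt b\rfloor\}^2$, with mean $\bar\kappa$. For each orbit $O\subseteq\Sigma$, put $b_O=|O\cap B_i|$ and
$$x_{O,i}=\frac{\tau_O}{|I|}+\frac{2b_O}{b}(\kappa_i-\bar\kappa).$$
The row sums are the integer vectors $\tau_O$. If $\kappa_i\ne\kappa_j$, the sums of columns $i$ and $j$ differ by at least 2 in some coordinate. Round each of the two coordinate matrices. The row sums are unchanged, and these column sums remain distinct. The rounded entry is admissible for $O\cap B_i$, because
$$72\sqrt{b_O/2}+20\sqrt{b_O}+1\le72\sqrt{b_O}.$$

Let $N<\Gamma$ be the kernel of the action on $I$. Split these sums, and the prescribed sums outside $\Sigma$, over the orbits of $N$. Apply induction to $N$. Every element of $\Gamma_Y$ preserves the sums over the fibers, hence preserves $\kappa$, and so lies in $N$. Thus $\Gamma_Y=N_Y$. Since $E(N)\le E(\Gamma)$, this case is complete.

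**Case II: $\Gamma\ne1$ and no quotient is breakable.**

Choose a primitive quotient of every nontrivial orbit. Each has degree greater than 100 and, by the theorem on primitive groups, carries an alternating or symmetric group. Let $I$ have the largest degree $m$ among them. Let $\Sigma$ be the union of the orbits whose chosen quotient is isomorphic to $I$ as a $\Gamma$-set. The resulting quotient $\Sigma\to I$ has fibers $B_1,\dots,B_m$ of size $b<m/100$.

*Step 1: a dense subgroup with support $\Sigma$.* Let $I'\not\cong I$ be another chosen quotient. Its kernel acts nontrivially on $I$. Otherwise $\Gamma^I$ would be a quotient of $\Gamma^{I'}$, which forces equal kernels and degrees, and then $I'\cong I$ because $m>6$.

Each such kernel therefore induces at least $\operatorname{Alt}(I)$. By taking commutators, so does their intersection. Inside this intersection, choose a minimal subnormal subgroup $P$ acting nontrivially on $I$. The fibers of the other chosen quotients are $P$-invariant and have fewer than $m$ points. By (4), $P$ is trivial outside $\Sigma$, so it is dense.

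*Step 2: a diagonal alternating group.* Let $J\subseteq I$ with $|J|\ge\lfloor m/2\rfloor$. In the preimage of $\operatorname{Alt}(J)$ in $P$, choose a minimal subnormal subgroup $P_J$ acting nontrivially on $J$. It induces $\operatorname{Alt}(J)$, and by (4) it is supported on the fibers in $J$.

Take two such sets meeting only in the index 1. Choose elements $g,h$ of the two corresponding groups, both moving $B_1$. We use Bochert's classical commutator argument. Let $s$ exchange $x$ and $gx$ for all $x\in B_1$. It agrees with $g$ on the support of $h$, so
$$ghg^{-1}h^{-1}=s\,(hsh^{-1}).$$
This element has order 3, permutes three fibers cyclically, and fixes all other points.

Number those fibers $1,2,3$. Conjugation by $P_{I\setminus\{1,2\}}$ gives such an element on the fibers $1,2,j$ for every $j\ge3$, always with the same map $B_1\to B_2$. These elements identify $\Sigma$ with $B\times[m]$, where $B=B_1$. They generate a subgroup $A\le P$ that acts as $\operatorname{Alt}(m)$ on the second coordinate alone.

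*Step 3: dense subgroups of a fiber act independently of the other fibers.* Let $\Delta$ be the group induced on $B$ by its stabilizer in $\Gamma$. Each $g\in\Gamma$ acts on $\Sigma$ as
$$(x,i)\mapsto(h_ix,\pi i),\qquad h_i\in\Delta.$$
Let $\Delta_0$ be the subgroup of $\Gamma$ supported in $B$. Let $\Delta_1$ consist of the components $h_1$ of those elements that fix every fiber and are supported in $B_1\cup B_2\cup B_3$.

An element fixing $B_1$ can be adjusted by $A$ to fix $B_2$ and $B_3$ as well, so $\Delta_1\trianglelefteq\Delta$. Taking commutators of elements supported on the fibers $1,2,3$ and $1,4,5$ gives $[\Delta_1,\Delta_1]\le\Delta_0$.

All components of any $g\in\Gamma$ are congruent modulo $\Delta_1$. To compare two of them, multiply $g$ on both sides by elements of $A$, so that they become $h_1,h_2$ and $\pi$ fixes $1,2,3$. With $t=(1\,2\,3)\in A$, the element $g^{-1}t^{-1}gt$ shows that $h_1^{-1}h_2\in\Delta_1$.

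Consequently, $\Gamma$ permutes the sets $C\times[m]$, where $C$ runs over the orbits of $\Delta_1$. If a $\Gamma$-orbit contained more than one of them, we would have a quotient of degree at most $b$ with fibers of size at least $m$. That quotient would be breakable. So $\Delta_1$ has the same orbits as $\Delta$, and Lemma 5 gives $E(\Delta)\le\Delta_1$. Since $E(\Delta)$ is perfect, it lies in $\Delta_0$. The latter is normal in the kernel of $\Gamma$ on $I$, and hence subnormal in $\Gamma$. Therefore
$$E(\Delta)\le E(\Gamma),\tag{5}$$
where $E(\Delta)$ acts trivially outside $B$.

*Step 4: coloring $\Sigma$.* Split each $\tau_O$ admissibly over the sets $O\cap B_i$. Each fiber receives a list of sums, one for each orbit of $\Delta$. For each list $\ell$ that occurs, induction applied to $\Delta$ gives a coloring of $B$ and a nested pair $(D_\ell,F_\ell)$. Use this same coloring on all $m_\ell$ fibers with list $\ell$, and set
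$$D_\Sigma=\prod_\ell D_\ell\wr\operatorname{Alt}(m_\ell),\qquad F_\Sigma=\prod_\ell F_\ell\wr\operatorname{Sym}(m_\ell).$$
Let $\Lambda\le\Gamma$ be the stabilizer of this coloring of $\Sigma$. Its elements preserve lists, and their components preserve the fiber colorings, so $\Lambda^\Sigma\le F_\Sigma$. By (5) and Step 2, $D_\Sigma\le\Lambda\cap E(\Gamma)$.

*Step 5: coloring the rest.* Put $V'=V\setminus\Sigma$. If it is empty, we are done. Otherwise split the prescribed sums over the orbits of $\Lambda^{V'}$. Induction gives a coloring of $V'$ and a nested pair $(D',F')$ with $D'\le E(\Lambda^{V'})$.

Let $N'$ be the subgroup of $\Gamma$ supported in $V'$, and let $N_\Sigma$ be the subgroup of $\Lambda$ supported in $\Sigma$. Then $N'\le\Lambda$, and
$$\Lambda^{V'}/N'\cong\Lambda/(N_\Sigma\times N')\cong\Lambda^\Sigma/N_\Sigma.$$
This is a 2-group, because $D_\Sigma\le N_\Sigma\le\Lambda^\Sigma\le F_\Sigma$. The dense subgroups of $\Lambda^{V'}$ are perfect, so they lie in $N'\trianglelefteq\Gamma$. Hence $D'\le E(\Gamma)$, acting trivially on $\Sigma$.

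The combined coloring and the pair $(D_\Sigma\times D',\,F_\Sigma\times F')$ have all the required properties. ∎

### B.3 Removing the parity conditions

Let $\overline D$ be the group of all permutations that preserve every orbit of $D$ on $k$-colorings. The next lemma adapts the standard method of counting inequivalent colorings along a wreath product. A parity that is visible to $k$-colorings can be fixed using $8k$ colors, and an invisible one imposes no condition.

**Lemma 7.** *Let $(D,F)$ be nested, and let $D$ have $s$ orbits on $k$-colorings. There are $8s$ colorings $Y$ with $8k$ colors, pairwise inequivalent under $F$, each satisfying $F_Y\le\overline D$.*

**Proof.** For a point, $s=k$. For a direct product, use products of the colorings of the factors.

Assume the statement for $(D,F)$, and consider the wreath pair of degree $m\ge2$. The group $D\wr\operatorname{Alt}(m)$ has at most $2\binom{s+m-1}{m}$ orbits on $k$-colorings. It suffices to find $16\binom{s+m-1}{m}$ suitable colorings.

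If $m\le s$, give the fibers distinct colorings from the list of $8s$. The stabilizer then lies in $\overline D^{\,m}$, which preserves all the required orbits. The number of inequivalent choices is
$$\binom{8s}{m}=\binom{s+m-1}{m}\prod_{i=0}^{m-1}\frac{8s-i}{s+i}\ \ge\ 16\binom{s+m-1}{m}.$$

If $m>s$, every $k$-coloring has two fibers in the same $D$-orbit. Its orbits under $D\wr\operatorname{Alt}(m)$ and $\overline D\wr\operatorname{Sym}(m)$ therefore coincide. Give the fibers any colorings from the list. The stabilizer lies in $\overline D\wr\operatorname{Sym}(m)$, and the number of inequivalent choices is
$$\binom{8s+m-1}{m}=\binom{s+m-1}{m}\prod_{i=0}^{m-1}\frac{8s+i}{s+i}\ \ge\ 16\binom{s+m-1}{m}.$$

In both products the first factor is 8, the second exceeds 2, and the others exceed 1. ∎

**Proof of Proposition 1.** Apply Lemma 6 to $\operatorname{Aut}(H)$ with all sums zero. This gives a coloring $Y_1$ with $145^2$ colors and a nested pair such that
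$$D\le\operatorname{Aut}(H,Y_1)\le F.$$
The group $\overline D$ preserves $H$, because $H$ is constant on the $D$-orbits of $k$-colorings. It also preserves the $D$-orbits of points, and hence $Y_1$. Lemma 7 provides an $8k$-coloring $Y_2$ with $F_{Y_2}\le\overline D$. Therefore
$$\operatorname{Aut}(H,Y_1,Y_2)=F_{Y_2}.$$
This is the automorphism group of the tree of $F$ with $Y_2$ added to its leaf labels. ∎
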